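# Parity of the Model Mismatch and the Limits of Control Based on Disturbance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance rejection methods replace an accurate model by a crude one and an online estimate of the mismatch. This work studies how far that replacement can go for continuous-time plants with measured state, unconstrained input and globally Lipschitz mismatch. No matching condition or canonical form is assumed, and the mismatch may depend on the input. For an underactuated linear model, one controller can track all bounded, rate-limited state references, to any accuracy and outside an arbitrarily small fraction of time, if and only if two conditions hold. The growth constant of the mismatch must be below the real distance to uncontrollability, and the bound on its even part and its variation in time must be sublinear. Odd time-invariant mismatches below that distance also admit global exponential stabilization at any rate. Even mismatches behave differently. On a chain of $n\ge2$ integrators, the critical Lipschitz constant for deterministic causal stabilization is exactly $\sin(\pi/(n+1))$ for odd time-invariant mismatches, but $2^{-\Theta(n)}$ for even ones. For large $n$, this failure occurs with a perfect disturbance estimate, in a class whose plants can all be steered to the origin when known. The constructed controllers rely on very large transients.

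*Keywords:* Nonlinear systems, disturbance estimation, disturbance compensation, unmatched uncertainty, reference tracking, capability of feedback

## 1. Introduction

Accurate models are expensive. Disturbance rejection methods avoid the expense by treating everything that a simple model omits as a disturbance, to be estimated and compensated online. Hu, Camacho and Xie (2018) posed this idea in a general form. Their plant is multivariable and has no prescribed structure, the mismatch depends on both state and input, and the whole state is to follow a reference. Their stability condition is sufficient only, and it presupposes a bounded input. It remains to determine which mismatches can be handled in this setting at all, and whether an estimate is as useful as a model.

Active disturbance rejection control (Han, 2009) and extended high-gain observers (Freidovich and Khalil, 2008; Wang, Isidori and Su, 2015) are well understood for plants in normal form. Exact gain ranges are available for particular observers (Chen, Huang and Zhao, 2020) and for PID control of classes of nonaffine systems (Zhao, 2026). In these results the disturbance to be cancelled enters through the input channel.

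Domination designs admit unmatched terms of large size. They require triangular or related patterns (Wei, 1990; Qian and Lin, 2002).

Adaptive and other nonlinear dynamic controllers handle compact sets of linear plants without such patterns (Fu and Barmish, 1986; Shakouri, Heidema and van Waarde, 2026). Short test inputs have been used for minimum-phase linear plants (Miller, 2003) and for finding locally good inputs to nonlinear plants (Ornik et al., 2020). These results give no global guarantee for an unknown unmatched function.

The capability of arbitrary feedback against an unknown Lipschitz function was studied by Xie and Guo (2000), who found the critical constant $3/2+\sqrt2$ for a scalar discrete-time plant. There are related limits for sampled-data plants (Xue and Guo, 2002) and vector discrete-time plants (Liu, 2026). Tsiamis et al. (2022) showed that noise can make underactuated linear plants exponentially hard to learn. These obstructions rely on sampling or noise.

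Geometric control provides a different ingredient. Jurdjevic and Kupka (1985) used large, fast, reversible excursions to prove controllability of known systems with odd homogeneous polynomial drift.

This work combines such excursions with test inputs, so that they apply to an unknown Lipschitz plant. The result is a controller that needs bounds on the plant but no model (Theorems 1 and 3), and an exact condition for state tracking (Theorem 2). Theorem 4 then gives a limit of the Xie–Guo type that relies on neither sampling nor noise: on a long integrator chain, an exponentially small even mismatch defeats any given deterministic causal controller. To the best of my knowledge, both the exact condition and this limit are new. The full state is measured throughout, which corresponds to the Type-I case of Hu et al. (2018).

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, $e_i$ is the $i$th coordinate vector, and $r_+=\max\{r,0\}$. We write $z=(x,u)$. A function is odd if $w(-z)=-w(z)$ and even if $w(-z)=w(z)$. A proper subspace of $\mathbb R^n$ may be $\{0\}$.

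## 2. Problem formulation

Consider the plant

$$\dot x=Ax+Bu+w(t,x,u),\qquad y=x+v(t),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and measurement noise $v$. The pair $(A,B)$ is the model. The mismatch $w$ is unknown and measurable in $t$.

Let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, and let $0<L\le K_w$. The class $\mathcal W(L,K_w,\gamma)$ consists of the mismatches satisfying

- (W1) $\|w(t,z)-w(t,z')\|\le K_w\|z-z'\|$;
- (W2) $\|w(t,z)+w(t',-z)\|\le\gamma(\|z\|)$ whenever $|t-t'|\le1$;
- (W3) $\|w(t,z)\|\le L\|z\|+\gamma(\|z\|)$.

Condition (W2) bounds the even part of $w$ and its variation in time. The assumptions in Theorem 2 of Hu et al. (2018) give (W1), (W3) and a bounded rate of variation in time, so the additional requirement here concerns parity. An odd time-invariant function plus any bounded term satisfies (W2) with constant $\gamma$.

The *tracking problem* is called solvable for a class of plants if the following holds. For every $R\ge1$ and $\varepsilon\in(0,1]$ there is one controller such that, with $v=0$, the state and input are bounded and

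$$\operatorname{meas}\{t\in[i,i+1]:\|x(t)-x_r(t)\|>\varepsilon\}\le\varepsilon,\qquad i=0,1,\dots\tag{2}$$

This is required for every plant in the class, every $\|x(0)\|\le R$, and every reference with $\|x_r\|,\|\dot x_r\|\le R$.

The exceptional times are unavoidable when $\operatorname{rank}B<n$. If $g^\top B=0$ and $w=0$, every trajectory obeys $g^\top\dot x=g^\top Ax$. A reference violating this relation cannot be approximated uniformly, or even in $L^1$.

Controllers are deterministic and causal, in the following broad sense. Fix the initial state and reference, and let $v=0$. A controller assigns to each admissible $w$ a solution $(x_w,u_w)$ on $[0,\infty)$, with locally integrable input, such that

$$w'(s,x_w(s),\cdot)=w(s,x_w(s),\cdot)\ \text{ for all }s\le t\quad\Longrightarrow\quad x_{w'}=x_w\ \text{ on }[0,t].\tag{3}$$

Every nonanticipative feedback with unique global closed-loop solutions has this property. It remains true if the feedback is told the exact current disturbance for every candidate input.

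The relevant property of the model is its real distance to uncontrollability (Eising, 1984; Wicks and DeCarlo, 1991),

$$d(A,B)=\min\{\|\Delta\|:\ \Delta\in\mathbb R^{n\times(n+m)},\ [A\ \ B]+\Delta\text{ is uncontrollable}\}.$$

The design also covers the case in which no model is available. For $K\ge1$ and $\delta>0$, let $\mathcal F(K,\delta,\gamma)$ consist of the plants $\dot x=f(t,x,u)$, measurable in $t$, such that

- (F1) $\|f(t,z)-f(t,z')\|\le K\|z-z'\|$;
- (F2) $\|f(t,z)+f(t',-z)\|\le\gamma(\|z\|)$ whenever $|t-t'|\le1$;
- (F3) for every $t$, $M>0$ and proper subspace $V\subset\mathbb R^n$, some $z\in V\times\mathbb R^m$ with $\|z\|=M$ satisfies $\operatorname{dist}(f(t,z),V)\ge\delta M-\gamma(M)$.

Condition (F2) implies

$$\|f(t,0)\|\le\gamma(0),\qquad \|f(t,z)-f(t',z)\|\le2\gamma(\|z\|)\quad\text{for }|t-t'|\le1.\tag{4}$$

**Lemma 1** (Margin inherited from the model). *If $L<d(A,B)$, every plant (1) with $w\in\mathcal W(L,K_w,\gamma)$ belongs to $\mathcal F(K,\delta,\gamma)$, where $K=1+\|[A\ \ B]\|+K_w$ and $\delta=d(A,B)-L$.*

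*Proof.* Conditions (F1) and (F2) are immediate. Let $V$ be proper and put $\Delta=-\Pi_{V^\perp}[A\ \ B]\Pi_{V\times\mathbb R^m}$, where $\Pi$ denotes orthogonal projection. The matrix $[A\ \ B]+\Delta$ maps $V\times\mathbb R^m$ into $V$, so it is uncontrollable and $\|\Delta\|\ge d(A,B)$. Hence some $z\in V\times\mathbb R^m$ of norm $M$ has $\operatorname{dist}([A\ \ B]z,V)\ge d(A,B)M$. Now (W3) gives (F3). ∎

## 3. Feedback control design

The controller is assembled from one type of pulse. We describe the pulse first and then the estimator that calibrates it.

### 3.1. The controller form

Suppose that, for each $a$ in a subspace $V$, an input $U[a]$ is known that displaces the state by approximately $a$ in a very short time. Take a unit vector $\zeta=(\zeta_x,\zeta_u)\in V\times\mathbb R^m$ and a large amplitude $M$. For $s\ge0$, the pulse $P[\zeta,s]$ has three parts:

1. apply $U[M\zeta_x]$;
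2. apply the constant input $M\zeta_u$ for time $s/M$;
3. apply $U[-M\zeta_x]$.

For $s<0$, set $P[\zeta,s]=P[-\zeta,-s]$.

The net displacement is approximately $sf(t,M\zeta)/M$. Measuring it gives an estimate of the total disturbance at $M\zeta$. Oddness makes the formula valid for both signs of $s$, so a test can be undone. By (F3), some test produces a direction outside $V$.

### 3.2. Disturbance estimator

An *experiment* is a finite sequence of samples of $y$ and constant input segments, each chosen from the earlier samples.

**Lemma 2** (Estimation of $k$ directions). *Suppose $\gamma(r)=o(r)$ as $r\to\infty$. Let $0\le k\le n$, $R\ge1$ and $0<\varepsilon\le1$. There exist $\nu\in(0,\varepsilon]$, $C<\infty$ and an experiment, depending only on $n,m,K,\delta,\gamma,k,R,\varepsilon$, with the following properties for every $f\in\mathcal F(K,\delta,\gamma)$, every starting time $t_0$, every $\|x(t_0)\|\le R$ and every noise with $\|v\|\le\nu$.*

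1. *The experiment lasts at most $\varepsilon$ and ends within $\varepsilon$ of $x(t_0)$.*
2. *It returns a $k$-dimensional subspace $V$ and, for each $a\in V$ with $\|a\|\le R$, an open-loop input $U[a]$ of duration at most $\varepsilon$. Whenever $U[a]$ is applied inside $[t_0,t_0+1]$ from a state $x'$ with $\|x'\|\le R$, it ends within $\varepsilon$ of $x'+a$.*
3. *All these inputs are piecewise constant, have at most $C$ pieces, and are bounded by $C$.*

*Proof.* For $k=0$, take $V=\{0\}$, $\nu=\varepsilon$ and empty inputs. Assume the lemma for some $k<n$ and all radii and tolerances. We prove it for $k+1$ and given $R,\varepsilon$.

*Parameters.* Let $J$ be the size of a $\delta/(4K)$-net of the unit sphere in $\mathbb R^{k+m}$. Set

$$S=1+\frac{2R}{\delta},\qquad R_1=R+K+2,\qquad R_2=3\big(R_1+1+(K+2)S\big),$$

$$\theta=\min\Big\{\frac{\varepsilon}{2J+3S+2},\frac{\delta}{16}\Big\}.$$

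Since $\gamma$ is sublinear, we can choose $M$ with

$$\frac SM\big(KR_2+2\gamma(M)\big)\le\frac\theta2.\tag{5}$$

In particular, $KS/M\le\theta/2$ and $\gamma(M)/M\le\theta/4$.

Run the experiment for $k$ with radius $R'=M+R_2$ and tolerance $\theta/4$. It returns $V$ and $U[\cdot]$. Let $\nu$ be its noise level, so that $\nu\le\theta/4$. For unit $\zeta\in V\times\mathbb R^m$, define

$$g(\zeta)=f(t_0,M\zeta)/M.$$

This function is $K$-Lipschitz, and $\|g(\zeta)\|\le K+1$.

*Effect of a pulse.* Let $|s|\le S$, and apply $P[\zeta,s]$ inside $[t_0,t_0+1]$ from a state $x'$ with $\|x'\|\le R_1$. The pulse lasts at most $\theta/2+S/M\le\theta$. We claim that its final state $x''$ satisfies

$$\|x''-x'-sg(\zeta)\|\le\theta.\tag{6}$$

First let $s\ge0$ and put $\chi=x-M\zeta_x$. After the first part, $\|\chi-x'\|\le\theta/4$. During the second part, $\|\dot\chi\|\le(K+1)M+K\|\chi\|$. Gronwall's inequality gives

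$$\|\chi\|\le e^{KS/M}\big(R_1+1+(K+1)S\big)\le R_2.$$

By (F1) and (4), $\|\dot\chi-Mg(\zeta)\|\le KR_2+2\gamma(M)$. By (5), the second part therefore changes $\chi$ by $sg(\zeta)$, with error at most $\theta/2$. The third part starts at a state of norm at most $R'$ and adds an error of at most $\theta/4$. This proves (6). For $s<0$ the argument is the same, using $\|f(t,-M\zeta)+Mg(\zeta)\|\le\gamma(M)$ from (F2).

*Tests.* Take a $\delta/(4K)$-net $\zeta_1,\dots,\zeta_J$ of the unit sphere of $V\times\mathbb R^m$. For each $i$, apply $P[\zeta_i,1]$, record the resulting increment $\hat g_i$ of $y$, and then apply $P[\zeta_i,-1]$.

Including the first experiment, the elapsed time and the accumulated error are each at most $\theta/4+2J\theta\le\varepsilon$. Thus each pulse starts at a state of norm at most $R+1+(K+1)=R_1$, and (6) applies successively. The nominal displacements cancel in pairs, which proves property 1. Moreover,

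$$\|\hat g_i-g(\zeta_i)\|\le\theta+2\nu\le3\theta.$$

Choose the pair $(\zeta,\hat g)=(\zeta_i,\hat g_i)$ for which $\operatorname{dist}(\hat g_i,V)$ is largest. Then $\|\hat g\|\le K+2$, and (F3) gives

$$\operatorname{dist}(\hat g,V)\ge\delta-\theta/4-\delta/4-3\theta\ge\delta/2.$$

*New inputs.* Return $V^+=V+\mathbb R\hat g$. A vector of $V^+$ with norm at most $R$ has the form $a+s\hat g$, where $a\in V$, $|s|\le2R/\delta\le S$ and $\|a\|\le R+(K+2)S\le R'$. Assign to it the input $P[\zeta,s]$ followed by $U[a]$.

From a state of norm at most $R$, the pulse ends at a state of norm at most $R'$, so the guarantee for $U[a]$ applies. The total error is at most $\theta+3S\theta+\theta/4\le\varepsilon$, and the duration is at most $5\theta/4\le\varepsilon$. This proves property 2. Property 3 holds because we concatenate a bounded number of earlier inputs and constant inputs of norm at most $M$. ∎

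## 4. Closed-loop stability

### 4.1. Mismatch with a sublinear even part

**Theorem 1** (State tracking without a model). *If $\gamma(r)=o(r)$, the tracking problem is solvable for $\mathcal F(K,\delta,\gamma)$. The controller uses a bounded number of samples and input switches per unit time, and it tolerates sufficiently small measurement noise.*

*Proof.* Given $R$ and $\varepsilon$, choose $h$ such that $1/h$ is a positive integer and

$$h\big(K(R+1)+\gamma(0)+R\big)\le\varepsilon/2.$$

Use Lemma 2 with $k=n$, radius $2R+2$ and tolerance $\varepsilon_1=\varepsilon h/6$. Let the noise be bounded by the resulting $\nu\le\varepsilon_1$. At each time $t_i=ih$, run the experiment, apply $U[x_r(t_i)-y(t_i)]$, and then apply $u=0$ until $t_{i+1}$.

Suppose $\|x(t_i)\|\le R+1$, as holds for $i=0$. The first two operations take at most $2\varepsilon_1\le\varepsilon h$ and end within $3\varepsilon_1\le\varepsilon/2$ of $x_r(t_i)$. Afterwards $\|\dot x\|\le K(R+1)+\gamma(0)$ as long as $\|x\|\le R+1$. By the choice of $h$, both $\|x\|\le R+1$ and $\|x-x_r\|\le\varepsilon$ hold for the rest of the period. Induction proves (2). The input is bounded by Lemma 2, and Gronwall's inequality bounds the state on each period. ∎

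**Theorem 2** (Exact condition for state tracking). *Let $\operatorname{rank}B<n$. The tracking problem is solvable for $\mathcal W(L,K_w,\gamma)$ if and only if*

1. *$L<d(A,B)$, and*
2. *$\gamma(r)=o(r)$ as $r\to\infty$.*

*If either condition fails, the class contains a plant for which the problem is unsolvable even when that plant is known.*

*Proof.* Sufficiency follows from Lemma 1 and Theorem 1.

If $L\ge d(A,B)$, the class contains a linear mismatch $w=\Delta z$ that makes the plant uncontrollable. From $x(0)=0$ the state stays in a proper subspace. A constant unit reference orthogonal to that subspace cannot be tracked.

If condition 2 fails, concavity gives $\gamma(r)\ge\gamma_0r$ for some $\gamma_0>0$. Choose a unit vector $g$ with $g^\top B=0$, and put

$$w=\eta\|u\|g,\qquad\eta=\min\{L,\gamma_0/2\}.$$

This mismatch belongs to the class. Take $x(0)=0$ and $x_r\equiv-g$. If (2) holds with $\varepsilon<1/2$, then $g^\top x(t)<0$ for some $t\le2\varepsilon$. Let $X=\max_{[0,t]}\|x\|>0$. Integrating $g^\top\dot x=g^\top Ax+\eta\|u\|$ gives $\eta\int_0^t\|u\|\le t\|A\|X$. Consequently,

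$$X\le t\|A\|X+(\|B\|+\eta)\int_0^t\|u\|\le2\varepsilon\|A\|\big(2+\|B\|/\eta\big)X.$$

This is impossible for small $\varepsilon$. ∎

The Lipschitz constant $K_w$ does not enter the condition. Only the growth of the mismatch is compared with $d(A,B)$.

Condition (F3) is also exact for time-invariant Lipschitz plants with $f(\lambda z)=\lambda f(z)$ for all real $\lambda$. By compactness of the Grassmannians, such a plant satisfies (F3) with $\gamma=0$ and some $\delta>0$ unless $f(V\times\mathbb R^m)\subset V$ for a proper subspace $V$. In that case no input can move the state out of $V$.

For regulation, the excursions can be scaled down with the state.

**Theorem 3** (Global exponential stability at any rate). *For every $\lambda>0$ there is a constant $C_\lambda$, depending only on $n,m,K,\delta,\lambda$, with the following property. Given constants $c,\bar v\ge0$, one controller ensures*

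$$\|(x(t),u(t))\|\le C_\lambda\big(e^{-\lambda t}\|x(0)\|+c+\bar v\big),\qquad t\ge0,$$

*for every plant in $\mathcal F(K,\delta,\gamma)$ with $\gamma\equiv c$, every initial state, and every noise with $\|v\|\le\bar v$.*

*Proof.* Apply Lemma 2 to $\mathcal F(K,\delta,1)$ with $k=n$, $R=2$ and $\varepsilon=e^{-K-\lambda}/3$, obtaining $\nu$ and $C$. At each integer time $i$, put

$$\rho_i=\|y(i)\|+c+\bar v/\nu.$$

If $\rho_i=0$, then $x(i)=0$ and $f(t,0)=0$, and we apply zero input. Otherwise divide the state, input and measurement by $\rho_i$. The scaled plant $f(t,\rho_iz)/\rho_i$ belongs to $\mathcal F(K,\delta,1)$. Its initial state has norm at most $1$, and its noise is at most $\nu$.

In the scaled variables, run the experiment and apply $U[-y(i)/\rho_i]$. This leaves the original state with norm at most $3\varepsilon\rho_i$. Apply zero input for the rest of the period. Then

$$\|x(i+1)\|\le e^K(3\varepsilon\rho_i+c)\le e^{-\lambda}\|x(i)\|+(1+e^K)c+(1+1/\nu)\bar v.$$

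Within the period, $\|u\|\le C\rho_i$ and $\|x\|\le e^K(2+KC)\rho_i$. Iterating proves the bound. ∎

In particular, with exact measurements, one controller exponentially stabilizes (1) for all odd time-invariant mismatches with Lipschitz constant at most a given $L<d(A,B)$.

### 4.2. Even mismatch

In Theorem 2, a rectifying term $\eta\|u\|g$ prevents fast motion. We now show that such a term also makes exploration costly, and that this can prevent stabilization altogether. Consider the integrator chain

$$\dot x_i=x_{i+1}+w_i(x,u),\qquad i=1,\dots,n,\qquad x_{n+1}:=u.\tag{7}$$

Let $\mathcal E_n$ be the class of even, time-invariant mismatches with $w(0)=0$ and Lipschitz constant at most $2^{-n/150}$.

**Theorem 4** (An exact estimate does not replace the model). *For all sufficiently large $n$, the following statements hold.*

1. *There are $T_n$ and $C_n$ such that, for each $w\in\mathcal E_n$ and each initial state, some input steers (7) to the origin at time $T_n$ with $\max_t\|x(t)\|+\|u\|_{L^2}\le C_n\|x(0)\|$.*
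2. *There is a unit initial state such that, for every deterministic causal controller, some $w\in\mathcal E_n$ gives $\|x(t)\|\ge2^{t/12}$ along a sequence of times tending to infinity.*

As in Xie and Guo (2000), the proof fixes the unknown function only as the state reaches new regions. In continuous time, a controller could try to visit those regions briefly and return at negligible cost. A rectifying term rules this out, and the peaking of the chain (cf. Sussmann and Kokotović, 1991) amplifies the effect of each visit.

*Proof.* Statement 1 is proved in Appendix A. We prove statement 2 in four steps.

*Step 1: a family of plants.* Set

$$j=\Big\lfloor\frac{n-26}{144}\Big\rfloor,\qquad T=12j+2,\qquad N=3T,$$

$$\eta=2^{-j},\qquad Q=100\,j\,2^j,\qquad R_k=Q^k.$$

Then $4N+2\le n$. Divide the first $4N$ coordinates into four blocks, and assign to level $k\ge0$ the block with offset $o_k=N\,(k\bmod4)$. Define

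$$\phi_k(r)=\big(\min\{r-R_k,\ 2R_{k+3}-r\}\big)_+.$$

This function is supported on $[R_k,2R_{k+3}]$, is bounded by $R_{k+3}$, and equals $(r-R_k)_+$ for $r\le R_{k+3}$. For signs $\xi_k=\pm1$, put

$$w(x,u)=\eta|u|\,e_{n-1}+\eta\sum_{k\ge0}\xi_k\,\phi_k(\|x\|)\,e_{o_k+j+1}.\tag{8}$$

The functions $\phi_k$ assigned to one block have disjoint supports. Thus four components of $w$ are $\eta$-Lipschitz functions of $x$, one is an $\eta$-Lipschitz function of $u$, and the others vanish. Hence $w$ is even, vanishes at zero, and is $2\eta$-Lipschitz. For large $n$ it belongs to $\mathcal E_n$, and the same holds for every truncation of the sum.

*Step 2: choice of the signs.* Fix a controller and take $x(0)=e_{j+1}$. Let $t_k\in[0,\infty]$ be the first time at which $\|x\|=R_k$, so that $t_0=0$. Define

$$\beta_k(s,x)=\sum_{i=0}^{N-1}\frac{s^i}{i!}\,x_{o_k+i+1}.$$

Given $\xi_0,\dots,\xi_{k-1}$, run the controller with the sum in (8) truncated before the index $k$. If $t_k<\infty$, let $\xi_k$ be the sign of $\beta_k(T,x(t_k))$. If that value is zero or $t_k=\infty$, let $\xi_k=1$.

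The full and truncated mismatches agree wherever $\|x\|\le R_k$. By (3), their trajectories agree up to $t_k$. The trajectory of the full plant therefore satisfies

$$\xi_k\,\beta_k(T,x(t_k))\ge0\qquad\text{whenever }t_k<\infty.\tag{9}$$

Only this trajectory is considered from now on.

*Step 3: a visit cannot be too brief.* Call an index $k\ge1$ *fast* if $t_{k+1}<\infty$ and $t_{k+1}-t_k\le T/2$. For a fast index, put

$$I=\int_{t_k}^{t_{k+1}+1}\|x\|\,dt.$$

Some $t'\in[t_{k+1},t_{k+1}+1]$ has $\|x(t')\|\le I$. Integrating $\dot x_{n-1}=x_n+\eta|u|$ gives

$$\eta\int_{t_k}^{t'}|u|\,dt\le R_k+2I.$$

Since $\|\dot x\|\le2\|x\|+2|u|$, it follows that

$$R_{k+1}\le R_k+2I+\frac2\eta(R_k+2I)\le\frac3\eta(R_k+2I).$$

As $\eta Q=100j$, we obtain $I\ge16jR_k$. The interval of integration has length at most $6j+2$, so

$$\int_{t_k}^{t_{k+1}+1}(\|x\|-R_k)_+\,dt\ge R_k.\tag{10}$$

*Step 4: a fast index forces another one.* We claim that

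$$t_{k+3}\le t_k+T\qquad\text{if }k=0\text{ or }k\text{ is fast}.\tag{11}$$

Suppose not. Then $\|x\|<R_{k+3}$ on $[t_k,t_k+T]$. With $s=t_k+T-t$, equation (7) gives

$$\frac d{dt}\beta_k(s,x(t))=\frac{s^{N-1}}{(N-1)!}\,x_{o_k+N+1}+\frac{s^j}{j!}\,w_{o_k+j+1}.$$

On this interval, $w_{o_k+j+1}$ equals $\eta\xi_k(\|x\|-R_k)_+$ plus the terms from levels $k-4,k-8,\dots$. Those terms have total magnitude at most $\eta R_k/Q$. Also $\beta_k(0,x)=x_{o_k+1}$, and $T^N/N!\le(eT/N)^N\le1$. Multiplying by $\xi_k$ and integrating, we find

$$2R_{k+3}\ge\xi_k\beta_k(T,x(t_k))+\eta\int_{t_k}^{t_k+T}\frac{s^j}{j!}(\|x\|-R_k)_+\,dt-\frac{\eta R_k}{Q}\,\frac{T^{j+1}}{(j+1)!}.\tag{12}$$

Put $\Lambda=(6j)^j/j!$. The first two terms on the right are nonnegative, the first by (9). Their sum is at least $\eta\Lambda R_k$:

- For $k=0$, the first term is $T^j/j!\ge\Lambda$.
- For a fast index, $s\ge T/2-1=6j$ on $[t_k,t_{k+1}+1]$, and (10) applies.

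For the last term, note that

$$\frac{T^{j+1}}{(j+1)!}=\frac T{j+1}\Big(2+\frac1{3j}\Big)^j\Lambda\le12e^{1/6}\,2^j\Lambda\le\frac{Q\Lambda}2.$$

Thus (12) implies $2Q^3\ge\eta\Lambda/2$, that is, $\Lambda\le4\cdot10^6j^3\,16^j$. Stirling's inequality gives $\Lambda\ge(6e)^j/(e\sqrt j)$. Since $6e>16$, this is a contradiction for large $j$, and (11) follows.

By (11), one of the gaps $t_{k+2}-t_{k+1}$ and $t_{k+3}-t_{k+2}$ is at most $T/2$. Hence $k+1$ or $k+2$ is fast, and that level is reached by time $t_k+T$. Starting from $k_0=0$, we obtain indices $k_i\ge i$ with $t_i\le t_{k_i}\le iT$. Since $Q\ge2^{T/12}$,

$$\|x(t_i)\|=Q^i\ge2^{t_i/12}.$$

Continuity of $x$ on $[0,\infty)$ implies $t_i\to\infty$. ∎

The proof uses nothing about $u$ except local integrability. It can therefore be applied to the first $n-1$ equations, with $x_n$ in the role of $u$ and $j=\lfloor(n-27)/144\rfloor$. Thus statement 2 also holds for mismatches that depend on the state alone.

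## 5. Examples

The first example compares the two parities on one model. The second is a small plant outside the usual normal forms.

### 5.1. Control of an integrator chain

For (7), consider time-invariant mismatches with $w(0)=0$. Let $L^*_{\rm all}$ be the supremum of the numbers $L$ for which one deterministic causal controller keeps the state bounded, for every initial state and every such $L$-Lipschitz mismatch. Define $L^*_{\rm odd}$ and $L^*_{\rm even}$ by restricting the parity.

**Corollary 1** (Critical Lipschitz constants). *For $n\ge2$,*

$$L^*_{\rm odd}=d(A,B)=\sin\frac{\pi}{n+1}.$$

*For all sufficiently large $n$,*

$$\frac{4^{-n}}{(n+1)^2}\le L^*_{\rm all}\le L^*_{\rm even}\le2^{-n/150}.$$

*Proof.* The distance is found by a standard calculation (cf. Tsiamis and Pappas, 2021). Put $\alpha=\pi/(n+1)$. For $\lambda\in\mathbb C$, the matrix $[A-\lambda I\ \ B][A-\lambda I\ \ B]^*$ is tridiagonal Toeplitz, with least eigenvalue

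$$1+|\lambda|^2-2|\lambda|\cos\alpha\ge\sin^2\alpha.$$

The Hautus test gives $d(A,B)\ge\sin\alpha$. Equality holds above at $\lambda=\cos\alpha>0$. Hence a real rank-one perturbation of norm $\sin\alpha$ creates an uncontrollable unstable mode. This perturbation is odd, so both $d(A,B)$ and $L^*_{\rm odd}$ are at most $\sin\alpha$. Lemma 1 and Theorem 3 give $L^*_{\rm odd}\ge d(A,B)$.

The upper bound on $L^*_{\rm even}$ is Theorem 4. For the lower bound on $L^*_{\rm all}$, put

$$p_k=\sum_{i=1}^k\binom{k-1}{i-1}x_i,\qquad k=1,\dots,n+1,$$

and choose the linear feedback for which $p_{n+1}=0$. Then $\dot p_k=-p_k+p_{k+1}+(\mathsf Pw)_k$ for $k\le n$, where $\mathsf P$ is the lower triangular Pascal matrix of order $n$. Summing the absolute entries of the Pascal matrices and their inverses gives $\|\mathsf P\|\le2^n$ and $\|z\|\le2^{n+1}\|p\|$. Therefore

$$\tfrac12\tfrac d{dt}\|p\|^2\le\big(\cos\alpha-1+2\cdot4^nL\big)\|p\|^2.$$

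Since $1-\cos\alpha\ge2/(n+1)^2$, the loop is exponentially stable when $L<4^{-n}/(n+1)^2$. ∎

### 5.2. Control of a second-order system with unmatched uncertainty

Consider

$$\dot x_1=x_2+0.8\operatorname{median}(x_1,-x_2,u),\qquad \dot x_2=u+\sin x_1+w_0(t),$$

where $|w_0|\le1$, and use the double integrator as the model. The input appears in $\dot x_1$ in some regions and not in others, so $x_1$ has no fixed relative degree.

The median is odd and $1$-Lipschitz. The mismatch therefore belongs to $\mathcal W(0.8,2,2)$, while $d(A,B)=\sqrt3/2>0.8$. Theorem 2 provides state tracking in the sense of (2), with a controller that knows neither nonlinearity. In contrast, its proof shows that the tracking problem is unsolvable for $\dot x_1=x_2+\eta|u|$, $\dot x_2=u$, however small $\eta>0$ is.

## 6. Conclusions

With a measured state and unconstrained input, disturbance estimation needs no matching condition or canonical form when the mismatch is Lipschitz and satisfies (W2) with a sublinear bound. State tracking in measure is then possible exactly below the real distance to uncontrollability of an underactuated model. For even mismatches on long integrator chains, no deterministic estimator and controller can replace knowledge of the plant.

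These are results about capability rather than tuning rules. The amplitudes in Lemma 2 grow very rapidly with $n$, the admissible noise is correspondingly small, and the proof of Theorem 4 requires a very large $n$. The least necessary peaking, the exact exponent in Corollary 1, and the case of partial state measurement are not settled here.

## Appendix A. Steering the chain when the mismatch is known

We prove statement 1 of Theorem 4 for every mismatch with $w(0)=0$ and Lipschitz constant $L\le1/(4(n+1)^2)$. This includes $\mathcal E_n$ for large $n$. The argument uses the weighted duality method of Fursikov and Imanuvilov (1996). Below, $\|\cdot\|_2$ is the norm of $L^2(0,T_n)$.

Put

$$\kappa=(n+1)^{-2},\qquad q=1+2/\kappa^2,\qquad T_n=\pi q,$$

$$\rho(t)=\sin^q(t/q),\qquad\sigma=\dot\rho/\rho=\cot(t/q).$$

Then $\dot\sigma=-(1+\sigma^2)/q$. Let $D=d/dt-\sigma$, with formal adjoint $D^*=-d/dt-\sigma$. For $\varphi\in C_c^\infty(0,T_n)$, put $E=\int(1+\sigma^2)\varphi^2$. Integration by parts gives

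$$\|D\varphi\|_2^2+\|\varphi\|_2^2\ge(1-1/q)E,\qquad\|D^*\varphi\|_2^2=\|D\varphi\|_2^2+2E/q.$$

Since $2/(q-1)=\kappa^2$, it follows that

$$\|D^*\varphi\|_2\le(1+\kappa)\|D\varphi\|_2+\kappa\|\varphi\|_2.\tag{A.1}$$

Take test functions $p_1,\dots,p_n$ and set $p_0=p_{n+1}=0$. Write $a_i=\|p_i\|_2$, and $b_i=\|Dp_i+p_{i-1}\|_2$ for $1\le i\le n+1$. For $1\le i\le n$,

$$a_i^2=\langle p_i,Dp_{i+1}+p_i\rangle-\langle D^*p_i,p_{i+1}\rangle\le a_ib_{i+1}+\|D^*p_i\|_2\,a_{i+1}.$$

Hence $a_i\le b_{i+1}+\tfrac12(\|D^*p_i\|_2+a_{i+1})$. Using (A.1) and $\|Dp_i\|_2\le b_i+a_{i-1}$, we get

$$2a_i-a_{i-1}-a_{i+1}\le2b_{i+1}+(1+\kappa)b_i+\kappa(a_{i-1}+a_i).$$

Multiply by $a_i$ and sum. The least eigenvalue of the second-difference matrix is $2-2\cos(\pi/(n+1))\ge4\kappa$. Therefore $4\kappa\|a\|^2\le4\|a\|\|b\|+2\kappa\|a\|^2$, and

$$\|a\|\le(2/\kappa)\|b\|.\tag{A.2}$$

For $\psi\in L^2(0,T_n)^{n+1}$, define $(\mathcal L\psi)_i=\dot\psi_i+\sigma\psi_i-\psi_{i+1}$, $1\le i\le n$, in the sense of distributions. Inequality (A.2) says that $\|p\|_2\le(2/\kappa)\|\mathcal L^*p\|_2$ for test functions. For $r\in L^2(0,T_n)^n$, the functional $\mathcal L^*p\mapsto\langle r,p\rangle$ is therefore bounded. Its Riesz representative in the closure of the range of $\mathcal L^*$ defines a linear right inverse $\mathcal R$ of $\mathcal L$, with $\|\mathcal R\|\le2/\kappa$.

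Let $\bar x$ be the zero-input solution of (7), multiplied by a fixed smooth cutoff that equals $1$ near $0$ and $0$ near $T_n$. Put $\bar z=(\bar x,0)$ and

$$r=\big(A\bar x+w(\bar z)-\dot{\bar x}\big)/\rho.$$

The numerator vanishes near both endpoints, so $\|r\|_2\le C\|x(0)\|$ with $C$ depending only on $n$. The map

$$\psi\mapsto\mathcal R\Big(r+\frac{w(\bar z+\rho\psi)-w(\bar z)}{\rho}\Big)$$

is a contraction on $L^2$, with constant $2L/\kappa\le1/2$. Its fixed point satisfies $\|\psi\|_2\le(4/\kappa)\|r\|_2$, and $z=\bar z+\rho\psi$ solves (7).

For $i\le n$, the function $\rho\psi_i$ has a derivative in $L^2$, so it is continuous on $[0,T_n]$. It vanishes at both endpoints, because $\psi_i\in L^2$ while $1/\rho$ is not square integrable near either of them. Thus $x$ starts at $x(0)$ and ends at $0$. The bound on $u=\rho\psi_{n+1}$ follows from the bound on $\psi$, and Gronwall's inequality bounds $x$. ∎

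## References

Chen, S., Huang, Y., & Zhao, Z. (2020). The necessary and sufficient condition for the uncertain control gain in active disturbance rejection control. arXiv:2006.11731.

Eising, R. (1984). Between controllable and uncontrollable. *Systems & Control Letters*, 4.

Freidovich, L. B., & Khalil, H. K. (2008). Performance recovery of feedback-linearization-based designs. *IEEE Transactions on Automatic Control*, 53.

Fu, M., & Barmish, B. R. (1986). Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control*, 31.

Fursikov, A. V., & Imanuvilov, O. Yu. (1996). *Controllability of Evolution Equations*. Seoul National University.

Han, J. (2009). From PID to active disturbance rejection control. *IEEE Transactions on Industrial Electronics*, 56.

Hu, W., Camacho, E. F., & Xie, L. (2018). Output feedback control based on state and disturbance estimation. arXiv:1801.06058.

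Jurdjevic, V., & Kupka, I. (1985). Polynomial control systems. *Mathematische Annalen*, 272.

Liu, Z. (2026). A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems. arXiv:2608.08028.

Miller, D. E. (2003). A new approach to model reference adaptive control. *IEEE Transactions on Automatic Control*, 48.

Ornik, M., Carr, S., Israel, A., & Topcu, U. (2020). Control-oriented learning on the fly. *IEEE Transactions on Automatic Control*, 65.

Qian, C., & Lin, W. (2002). Output feedback control of a class of nonlinear systems: A nonseparation principle paradigm. *IEEE Transactions on Automatic Control*, 47.

Shakouri, A., Heidema, M., & van Waarde, H. J. (2026). Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010.

Sussmann, H. J., & Kokotović, P. V. (1991). The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Transactions on Automatic Control*, 36.

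Tsiamis, A., & Pappas, G. J. (2021). Linear systems can be hard to learn. In *IEEE Conference on Decision and Control*.

Tsiamis, A., Ziemann, I., Morari, M., Matni, N., & Pappas, G. J. (2022). Learning to control linear systems can be hard. arXiv:2205.14035.

Wang, L., Isidori, A., & Su, H. (2015). Output feedback stabilization of nonlinear MIMO systems having uncertain high-frequency gain matrix. *Systems & Control Letters*, 83.

Wei, K. (1990). Quadratic stabilizability of linear systems with structural independent time-varying uncertainties. *IEEE Transactions on Automatic Control*, 35.

Wicks, M., & DeCarlo, R. A. (1991). Computing the distance to an uncontrollable system. *IEEE Transactions on Automatic Control*, 36.

Xie, L.-L., & Guo, L. (2000). How much uncertainty can be dealt with by feedback? *IEEE Transactions on Automatic Control*, 45.

Xue, F., & Guo, L. (2002). On limitations of the sampled-data feedback for nonparametric dynamical systems. *Journal of Systems Science and Complexity*, 15.

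Zhao, C. (2026). Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130.
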